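# Sharp limits of multicoding: the order of spike statistics that determines the weight of a calcium-based synapse with fixed NMDA gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Hata et al. showed that inputs with equal firing rates can produce different synaptic weights in a calcium-based model. We determine how far this finding extends. We use the analytic version of their model, in which the voltage factor of the NMDA current is fixed and the weight is the stationary mean of the calcium control function. Inputs are stationary, with a given rate and a refractory period $\delta$, and $\tau_s$ is the slow NMDA time constant.

In the worst case, spike correlations of order much less than $\sqrt{\tau_s/\delta}$ restrict the weight no further than the rate does. Whenever the rate permits both potentiation and depression, correlations of order $\Theta(\sqrt{\tau_s/\delta}\,\log(1/\varepsilon))$ are necessary and sufficient to fix the weight to within a small $\varepsilon$. This remains true when the interspike-interval distribution is known. Under the same condition, the joint law of $\ell$ consecutive intervals leaves an uncertainty of order $e^{-\ell\delta/\tau_{Ca}}/\ell$, and no finite order of both kinds of statistics determines the sign of plasticity. With the published parameters, we also give two 20 Hz inputs with identical correlations up to fifth order, one depressing and the other potentiating.

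## 1 Introduction

In the calcium control hypothesis, intermediate postsynaptic calcium levels cause long-term depression (LTD), and high levels cause long-term potentiation (LTP) [1]. Calcium transients and the resulting plasticity have been calculated for regular and irregular firing [2–4]. Hata et al. [5] compared constant interspike-interval (ISI), Poisson and gamma inputs to a synapse whose NMDA current is reset by each spike. They found that the weight depends on the pattern at a fixed rate, and read this as support for multicoding. A later study added fluctuations in the amplitude of the background activity [6].

These studies compare particular families of inputs, and leave open how much must be added to the rate before the outcome is determined. There are two natural candidates. The first is the ISI distribution used in [5], followed by the joint laws of consecutive intervals. The second is the sequence of spike correlation functions, on which all-to-all pair and triplet rules act [7]. Systems with fading memory can be approximated by Volterra expansions [8], but this does not say what order is needed.

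In the present study, we find the necessary and sufficient order for both candidates, up to constant factors. The main tool for correlations comes from complexity theory. A resetting NMDA current depends only on which recent time windows contain a spike, so it is an average of OR functions. The square-root law for approximating OR is due to Linial and Nisan [9] and Nisan and Szegedy [10], and its sharp small-error form to Buhrman et al. [11]. We use a Chebyshev construction of the kind given by Sherstov [12], and signed measures on squares as in Špalek [13], who credits Buhrman and Szegedy. Our contribution is the sharp bounds for the weight. They require exact control of the rate and of the interval statistics, and a proof that the hidden signal survives the nonlinearity and the time average.

## 2 Results

### 2.1 Uncertainty of the synaptic weight at a fixed rate

A *train* is a stationary simple point process of finite rate. It has *refractory period* $\delta$ if no ISI is shorter than $\delta$. Its weight is
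$$W(X)=\mathbb E\,\Omega(Ca(0)),$$
with the calcium dynamics of Section 4.1. We write $\tau=\tau_{Ca}$. Calcium lies in $[0,M]$, and $\Omega$ may be any non-affine function that is real-analytic near $[0,M]$. We put $L=\max_{[0,M]}|\Omega'|$.

The *correlations up to order $k$* are the factorial moment measures of orders $1,\dots,k$, at all lags. The *$\ell$-interval law* is the joint law of the $\ell$ ISIs following a typical spike. Fix a rate $f>0$ and define
$$D_\delta(k,\ell)=\sup|W(X)-W(Y)|.$$
The supremum is over pairs of trains with rate $f$, refractory period $\delta$, the same correlations up to order $k$, and the same $\ell$-interval law. The last condition is absent when $\ell=0$. The comparison in [5] concerns $k=1$, $\ell=0$.

### 2.2 LTD and LTP from inputs with identical correlations up to fifth order

With the parameters of [5], the resting weight is $1/4$ to twelve decimal places, so $4W$ is the normalized weight.

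**Example.** *Take these parameters, with $\tau=80$ ms and the voltage factor fixed at its 20 Hz value. There are ergodic trains $X,Y$ with rate 20 Hz, refractory period 2 ms and identical correlations up to order five, such that*
$$4W(X)\le0.93,\qquad 4W(Y)\ge1.27 .$$

### 2.3 Range of the weight under low-order correlations

Every difference between two patterns of equal rate survives, almost undiminished, when low-order correlations are matched too.

**Theorem 1.** *Let $X,Y$ be any trains of rate $f$, and let $\varepsilon>0$. There is $c>0$ such that, for every $k\ge1$, there are ergodic trains $X',Y'$ with rate $f$, refractory period $c/k^2$ and identical correlations up to order $k$, satisfying*
$$|W(X')-W(X)|<\varepsilon,\qquad |W(Y')-W(Y)|<\varepsilon .$$

For instance, $X$ and $Y$ may be the constant-ISI and Poisson inputs of [5].

### 2.4 Upper bounds on the uncertainty

**Theorem 2.** *Fix $\delta_0>0$. There are $c,C>0$, depending only on the model and $\delta_0$, such that for $0<\delta\le\delta_0$ and $k,\ell\ge1$,*
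$$D_\delta(k,0)\le C\exp\big(-ck\sqrt{\delta/\tau_s}\big),\tag{1}$$
$$D_\delta(1,\ell)\le 4LMf\tau\,\frac{e^{-(\ell-1)\delta/\tau}}{\ell}.\tag{2}$$

Theorems 1 and 2 locate a threshold. If $k^2\delta/\tau_s\to0$, then $D_\delta(k,0)$ tends to the full range $\sup W-\inf W$ over all trains of rate $f$. If $k^2\delta/\tau_s\to\infty$, it tends to zero.

### 2.5 Opposite plasticity with identical correlations and interval laws

One construction shows that both upper bounds are sharp. Its only hypothesis is that the rate alone fails to determine the sign.

**Theorem 3.** *Suppose that two trains $Z_\pm$ with rate $f$ and refractory period $\delta_0$ satisfy $W(Z_-)<w<W(Z_+)$. There are $c,C>0$ such that the following holds for all $0<\delta\le\delta_0$ and $k,\ell\ge1$. There are ergodic trains $X_\pm$ with rate $f$, refractory period $\delta$, identical correlations up to order $k$ and identical $\ell$-interval laws, for which*
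$$W(X_\pm)=w\pm\Delta,\qquad \Delta\ge\frac c\ell\exp\Big(-\frac{\ell\delta}{\tau}-Ck\sqrt{\delta/\tau_s}\Big).\tag{3}$$
*The two trains also give the same mean calcium concentration.*

When $w$ is the resting weight, $X_+$ induces LTP and $X_-$ induces LTD. For the parameters of [5] with $\tau=80$ ms, the Example verifies the hypothesis at 20 Hz with $\delta_0=2$ ms. Section 4.2 verifies it at every rate up to 100 Hz with some $\delta_0>0$.

Solving Eqs. (1)–(3) for $k$ and $\ell$ gives the following.

**Corollary.** *Assume the hypothesis of Theorem 3, and let $\varepsilon$ be sufficiently small. The least $k$ with $D_\delta(k,0)\le\varepsilon$ and the least $\ell$ with $D_\delta(1,\ell)\le\varepsilon$ satisfy*
$$k\asymp\sqrt{\frac{\tau_s}{\delta}}\,\log\frac1\varepsilon,\qquad \ell\asymp\frac\tau\delta\log\Big(1+\frac{\delta}{\tau\varepsilon}\Big),$$
*with constants independent of $\varepsilon$ and of $\delta\le\delta_0$. The first estimate also holds with $D_\delta(k,1)$ in place of $D_\delta(k,0)$.*

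## 3 Discussion

The findings are as follows.

(1) The failure of the rate to determine the weight extends to all correlations of order well below $\sqrt{\tau_s/\delta}$, with essentially no loss in the size of the effect.

(2) Beyond that order, the effect decays exponentially. Where the rate leaves the sign undetermined, so does every finite order.

(3) In the same setting, interval statistics converge slowly. Although the synapse forgets exponentially in time, $\ell$ intervals leave an uncertainty of order $1/\ell$ until $\ell$ reaches $\tau/\delta$.

These results limit two ways of improving on [5]. The formulas of [5] obtain the weight of a renewal input from its ISI distribution. By Theorem 3, no formula based on a finite number of consecutive intervals is exact for general inputs. Alternatively, one might replace the calcium model by a Volterra rule of degree $k$ in the presynaptic spikes, with postsynaptic activity independent of the input. Whatever its kernels, that rule predicts the same mean change for $X_+$ and $X_-$, so it gives the wrong sign for at least one of them. Conversely, the proof of Eq. (1) constructs a rule whose degree is optimal up to a constant factor.

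Our bounds concern the worst case. The constructed inputs contain firing near the refractory limit, and natural inputs may need fewer statistics. We have not determined the best constant multiplying $k\sqrt{\delta/\tau_s}$, and we make no claim about the model with a time-dependent voltage factor.

## 4 Materials and methods

### 4.1 Model

Let $A(t)$ be the time since the last spike, and let
$$g(u)=I_fe^{-u/\tau_f}+I_se^{-u/\tau_s},\qquad g(\infty)=0,$$
where $I_f,I_s>0$, $I_f+I_s=1$ and $\tau_f\le\tau_s$. As in Assumption 1 of [5], the voltage factor $H>0$ is constant. It may depend on $f$, which is common to the inputs being compared. With $M=H\tau$,
$$Ca(t)=\frac M\tau\int_0^\infty e^{-u/\tau}g(A(t-u))\,du .\tag{4}$$
The response to one spike from rest is $h(t)=(M/\tau)\int_0^te^{-(t-u)/\tau}g(u)\,du$.

The parameters of [5] are $I_f=3/4$, $\tau_f=50$ ms, $\tau_s=200$ ms and $H=0.0128+0.032f+0.0371f^2$, with $f$ in ms$^{-1}$. With $\operatorname{sig}(x)=1/(1+e^{-x})$, their control function is
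$$\Omega(x)=\operatorname{sig}(80(x-0.55))+\tfrac14\operatorname{sig}(80(0.35-x))\in[0,1].$$

Our $W$ is the quantity studied analytically in [5]. For their parameters, it is within $10^{-4}$ of the stationary mean of the solution of $\dot w=\eta(Ca)(\Omega(Ca)-w)$. Indeed, $\mathbb E[\eta(\Omega-w)]=0$, and their $\eta$ lies in $[1-10^{-4},1]$ s$^{-1}$.

We use three facts repeatedly.

*Stability.* By Eq. (4), any two spike configurations satisfy
$$\int_0^B|\Omega(Ca)-\Omega(\widetilde{Ca})|\,dt\le LM\Big(\tau+\int_0^B|g(A)-g(\tilde A)|\,dt\Big).\tag{5}$$

*Block trains.* Concatenate independent, identically distributed blocks of length $B$, and shift by an independent uniform time in $[0,B)$. The result is an ergodic train. Two block laws with the same correlations up to order $k$ give two trains with this property, because the correlations factor over blocks before the shift.

*Palm inversion* [14]. Let $\mathbb E^0$ denote expectation with a typical spike at $t_0=0$. Under it, the intervals $T_n=t_n-t_{n-1}$ form a stationary sequence. A bounded functional $F(t)$ of the train seen from time $t$, vanishing on the empty train, satisfies
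$$\mathbb EF(0)=f\,\mathbb E^0\int_0^{T_1}F(t)\,dt .\tag{6}$$
In particular, $\mathbb E\,Ca=Mf\,\mathbb E^0\int_0^{T_1}g$ depends only on the rate and the ISI distribution.

### 4.2 Derivation of the example at 20 Hz

Use blocks of length 300 s, with a spike at every multiple of 150 ms. In each block, draw an integer $m$, and then a uniform $m$-element subset of $\{1,\dots,36\}$. For each selected $j$, add spikes at all times congruent to $75j/37$ modulo 75 ms. Every ISI exceeds 2 ms. The laws of $m$ are as follows.

| $m$ | 0 | 1 | 4 | 9 | 16 | 25 | 36 |
|---|---|---|---|---|---|---|---|
| $3072\,P_X(m)$ | 2510 | 0 | 495 | 0 | 66 | 0 | 1 |
| $3072\,P_Y(m)$ | 2048 | 792 | 0 | 220 | 0 | 12 | 0 |

Applied to a polynomial $q$, the difference of the rows is $\frac12\sum_{i=-6}^6(-1)^i\binom{12}{6+i}q(i^2)$. This is a twelfth finite difference, so it vanishes when $\deg q\le5$. The probability that $j$ specified residues are all selected is $\mathbb E(m)_j/(36)_j$, where $(m)_j$ is the falling factorial. Hence the correlations agree up to order five. Both laws have mean 1, so the rate is $1/150+1/75$ per ms, or 20 Hz.

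At this rate, $H=0.01345484$. Constant-ISI input of period $P$ gives, for $0\le t\le P$,
$$x_P(t)=\frac{100H}{3}\big(e^{-t/200}-3e^{-t/50}+b_Pe^{-t/80}\big),\qquad b_P=\frac{2+e^{-P/200}-3e^{-P/50}}{1-e^{-P/80}} .$$
Since $\tau x_P'=Mg-x_P$ and $g'<0$, every critical point is a strict maximum. Thus $x_P$ is unimodal. In particular, $x_{75}\ge x_{75}(0)>0.5905$.

For $P=150$, we have $x_{150}(49)<0.5131<Mg(49)<0.514$. The maximum therefore occurs after 49 ms and is below 0.514. Unimodality and the convexity of $\Omega$ on $[0.35,0.55]$ give the following bounds. The two end columns follow by bounding each sigmoid separately.

| $t$ (ms) | 0–5 | 5–30 | 30–70 | 70–125 | 125–135 | 135–150 |
|---|---|---|---|---|---|---|
| $x_{150}$ at left end | .3336 | .3760 | .4934 | .4972 | .3876 | .3656 |
| Upper bound on $\Omega$ | .2 | .03 | .054 | .016 | .058 | .2 |

The mean of $\Omega(x_{150})$ is thus at most $8.37/150<0.056$.

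Set aside the first 1.05 s of each block, a fraction 0.0035. Afterwards, the initial calcium has an effect below $3\times10^{-6}$, and $L\le20$. If $m=0$, the block is the 150 ms input. If $m\ge1$, the age $A$ never exceeds that of a 75 ms input, so $Ca\ge0.59$ and $\Omega\ge0.96$. Therefore
$$W(X)\le\tfrac{562}{3072}+\tfrac{2510}{3072}(0.056)+0.0036<0.2324,\qquad W(Y)\ge\tfrac13(0.96)(0.9965)>0.318 .$$
This proves the Example. ∎

We next verify the hypothesis of Theorem 3 for $\tau=80$ ms and any $f\le100$ Hz, with $w=\Omega(0)$. Here $1.02<M<1.31$. Since $h(70)<Mg(70)<0.48$, the same unimodality argument gives $\max h<0.48$. Also, $\Omega<\Omega(0)$ on $(0,0.5]$. With this $M$, sufficiently slow periodic input therefore depresses, and sufficiently fast periodic input potentiates.

Choose either of these inputs with a small fixed probability. Supply the missing rate by choosing the $\delta_0$-periodic input with probability $O(\delta_0)$, and otherwise choose silence. For small $\delta_0$, the two mixtures serve as $Z_\pm$.

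### 4.3 Derivation of Theorem 1

It suffices to treat $k\ge2$. Let $r=k-1$, and let $Q$ be a large integer. For $0\le i\le r$, put $m_i=1+Qi^2$ and
$$\sigma(m_i)=\frac{b_i}{m_i^2},\qquad b_0=1,\qquad b_i=2(-1)^i\binom{2r}{r+i}\Big/\binom{2r}{r}\quad(i\ge1).$$
Taking a finite difference of order $2r$ shows that
$$\sum_m\sigma(m)m^j=0\qquad(2\le j\le k).\tag{7}$$
Put $Z=\sum|\sigma(m)|$ and $\bar m=\sum m|\sigma(m)|/Z$. Since $|b_i|\le2$, we have $Z\bar m\le1+4/Q$. Since $|b_1|\ge1$, the difference $\bar m-1$ is bounded below by a positive number depending only on $Q$.

Divide a block of length $B$ into bins of width $v$. Let $p_X\le fv$ be the probability that $X$ has a spike in a given bin. Korolyuk's theorem [14] states that $p_X/(fv)\to1$ as $v\to0$. For small $v$, independent of $k$, we thus have $p_X,p_Y\ge fv/\bar m$.

To produce *$X$-marks*, sample $X$ and mark its occupied bins. Keep all the marks with probability $fv/(\bar mp_X)$, and otherwise erase them all. Define $Y$-marks in the same way. Under either law, each bin is marked with probability $fv/\bar m$.

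Give each bin $N=m_r\le Qk^2$ equally spaced slots. To make a block of $X'$, draw $m$ with law $|\sigma|/Z$. Use $X$-marks if $\sigma(m)>0$, and $Y$-marks otherwise. Independently in each marked bin, fill a uniform set of $m$ slots with spikes. For $Y'$, exchange the roles of $X$ and $Y$. Both block trains have rate exactly $f$ and refractory period $v/(Qk^2)$.

*Correlations.* Consider at most $k$ slots, with $j_1,\dots,j_d\ge1$ of them in $d$ distinct bins. Let $P_X,P_Y$ be the probabilities that all these bins are marked. The probabilities that all the slots are filled in $X'$ and in $Y'$ differ by
$$\frac{P_X-P_Y}{Z}\sum_m\sigma(m)\prod_{i=1}^d\frac{(m)_{j_i}}{(N)_{j_i}} .$$
If $d=1$, then $P_X=P_Y$. If $d\ge2$, the product is a polynomial divisible by $m^2$ and of degree at most $k$, so Eq. (7) applies. The correlations therefore agree.

*Weights.* With probability at least $1/(Z\bar m)\ge1-4/Q$, independently of the sample of $X$, we have $m=1$ and the marks are kept. On this event, compare the block with that sample.

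Before the first marked bin, the values of $g(A)$ differ by at most $e^{-t/\tau_s}$. In later unmarked bins, they differ by at most $v/\tau_f$. Marked bins occupy an expected fraction at most $fv$ of the block. Equation (5) gives
$$|W(X')-W(X)|\le LM\Big(\frac4Q+\frac v{\tau_f}+fv+\frac{\tau+\tau_s}B\Big),$$
and likewise for $Y'$. Choose $Q$, then $v$, then $B$, all independently of $k$, to make this less than $\varepsilon$. ∎

### 4.4 Derivation of Theorem 2

#### 4.4.1 Correlation functions

We first recall a known approximation [11, 12], with a proof. For integers $1\le r\le n$, there is a polynomial $q$ with
$$\deg q\le6\sqrt{nr},\qquad q(0)=1,\qquad |q(m)|\le2e^{-r}\quad(m=1,\dots,n).\tag{8}$$
Let $\mathsf T_d$ be the Chebyshev polynomial. Put $d_0=\lceil2\sqrt{nr}\rceil$ and $d_i=\lceil\sqrt{n/i}\rceil$, and take
$$q(m)=\frac{\mathsf T_{d_0}(1+(r-m)/n)}{\mathsf T_{d_0}(1+r/n)}\prod_{i=1}^r\mathsf T_{d_i}\Big(1-\frac mi\Big(1-\cos\frac{\pi}{2d_i}\Big)\Big).$$
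The $i$th factor of the product vanishes at $m=i$ and has modulus at most 1 on $[0,n]$. The prefactor has modulus at most $2e^{-r}$ on $[r,n]$, because $\mathsf T_d(1+x)\ge\frac12e^{d\sqrt x/2}$ for $0\le x\le1$. Summing the degrees proves Eq. (8).

Say that a functional has *degree at most $d$* if it is a linear combination or integral of products of at most $d$ spike counts in a bounded time range. Its mean is then determined by the correlations up to order $d$.

Let $N(I)$ count the spikes in $I$. Equation (4) can be written as
$$Ca(0)=M-M\int_0^\infty\!\!\int_0^\infty\frac{e^{-u/\tau}}\tau\,(-g'(v))\,\mathbf 1\{N(-u-v,-u]=0\}\,du\,dv .$$
The kernel is a probability density. Restricting to $u\le r\tau$ and $v\le r\tau_s$ removes mass at most $2e^{-r}$. The remaining counts are at most $n=r\lceil\tau_s/\delta\rceil$. Replacing the indicator by $q(N)$ gives a functional $P_r$ with
$$|P_r-Ca(0)|\le4Me^{-r},\qquad \deg P_r\le rK,\qquad K=6\sqrt{\lceil\tau_s/\delta\rceil}.$$

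Direct composition with a polynomial approximation of $\Omega$ would cost a second logarithm. We avoid this with a generating function.

Since $\Omega$ is analytic, its Chebyshev truncations $R_j$ of degree $j$ satisfy $|R_j-\Omega|\le Ce^{-cj}$ and $|R_j|\le C$ on a fixed complex neighborhood $\mathcal U$ of $[0,M]$ [15]. Choose a constant $r_0$ so large that
$$P(z)=P_{r_0}+\sum_{i\ge1}(P_{r_0+i}-P_{r_0+i-1})z^i$$
lies in $\mathcal U$ for all $|z|\le2$ and all configurations with refractory period $\delta$. This is possible because $2<e$. Note that $P(1)=Ca(0)$.

Write $R_j(P(z))=\sum_iF_{j,i}z^i$. Cauchy's estimate gives $|F_{j,i}|\le C2^{-i}$. Each $F_{j,i}$ is a combination of products of at most $j$ coefficients of $P$ whose indices sum to $i$. Its degree is therefore at most $(jr_0+i)K$.

Thus $\sum_{i\le j}F_{j,i}$ has degree at most $j(r_0+1)K$, and differs from $\Omega(Ca(0))$ by at most $C(2^{-j}+e^{-cj})$. Taking $j=\lfloor k/((r_0+1)K)\rfloor$ proves Eq. (1). ∎

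#### 4.4.2 Interval laws

Put $\vartheta=e^{-\delta/\tau}$, $u_n=e^{-(T_n-\delta)/\tau}\in(0,1]$ and $x_n=Ca(t_n)$. Define
$$d_n=\mathbb E^0[u_1\cdots u_{n-1}]-\mathbb E^0[u_1\cdots u_n]\ge0 .$$
Stationarity gives
$$d_n-d_{n+1}=\mathbb E^0[(1-u_0)u_1\cdots u_{n-1}(1-u_n)]\ge0 .$$
Since $\sum d_n\le1$, it follows that $d_n\le1/n$.

Let $x_*=h(\delta)/(1-\vartheta)\in[0,M]$. Calcium starting from $x_*$ at a spike returns to $x_*$ after time $\delta$. It moves by at most $M(1-u_n)$ during the rest of the interval $T_n$. Hence
$$|x_n-x_*|\le\vartheta u_n|x_{n-1}-x_*|+M(1-u_n),$$
and iteration gives
$$|x_0-x_*|\le M\sum_{j\ge0}\vartheta^j(1-u_{-j})\prod_{i=0}^{j-1}u_{-i}.\tag{9}$$

By Eq. (6),
$$W-\Omega(0)=f\,\mathbb E^0\int_0^{T_\ell}\big[\Omega(x_{\ell-1}e^{-t/\tau}+h(t))-\Omega(0)\big]dt .$$
If $x_{\ell-1}$ is computed from $x_*$ in place of $x_0$, the right side depends only on the $\ell$-interval law. The error in this substitution is at most
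$$fL\tau\vartheta^{\ell-1}\,\mathbb E^0\big[(1-\vartheta u_\ell)\,u_1\cdots u_{\ell-1}\,|x_0-x_*|\big].$$

Use $1-\vartheta u_\ell\le(1-u_\ell)+(1-\vartheta)$. The first term contributes at most $Md_\ell$ to the expectation. By Eq. (9), the second contributes at most $M(1-\vartheta)\sum_j\vartheta^jd_{\ell+j}\le Md_\ell$. Adding the errors for the two trains proves Eq. (2). ∎

### 4.5 Derivation of Theorem 3

We hide one random bit in a window of spikes, where it changes the calcium level but not the low-order correlations. A second bit decides whether a later probe is delivered. The two trains differ only in whether the bits agree.

In this section, constants may depend on the model, $f$, $\delta_0$, $w$ and $Z_\pm$. They never depend on $\delta$, $k$ or $\ell$.

#### 4.5.1 A probe that detects residual calcium

For a finite pattern $y$ starting at 0, let $h_y$ be the response from rest. Put
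$$\phi=\Omega'-\Omega'(0),\qquad J(y)=\int_0^\infty e^{-t/\tau}\phi(h_y(t))\,dt .$$
We claim that $J(y)\ne0$ for $y=\{0\}$, or for some $y=\{0,u\}$ with $u\ge\delta_0$.

Suppose not, and let $\Gamma(x)=\int_0^\infty e^{-t/\tau}\phi(xe^{-t/\tau}+h(t))\,dt$. Then $\Gamma(0)=0$. Moreover,
$$J(\{0,u\})=\int_0^ue^{-t/\tau}\phi(h(t))\,dt+e^{-u/\tau}\Gamma(h(u))$$
is analytic in $u$, so it vanishes for all $u>0$. Differentiation gives
$$\phi(h(u))-\Gamma(h(u))/\tau+\Gamma'(h(u))h'(u)=0 .$$

The function $h$ takes every small positive value once with $h'>0$, and for a last time with $h'\le0$. Subtracting the two equations shows that $\Gamma'$ vanishes at all small positive arguments. So does $\Gamma$, and hence so does $\phi$. By analyticity, $\Omega$ is then affine, a contradiction.

Fix $y$ with $J=J(y)\ne0$.

#### 4.5.2 A hidden bit that changes the calcium level

For $j\in\{f,s\}$, let $a_j=e^{\delta/\tau_j}-1$. Put $a=a_s$ and $\kappa=1+k\sqrt a$.

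Suppose that the times $-\delta,-2\delta,\dots$ carry spikes independently with probability $p$. At a time $v\in[0,\delta)$ after one of these slots, summing a geometric series gives
$$\mathbb Ee^{-A/\tau_j}=e^{(\delta-v)/\tau_j}\frac p{p+a_j}.$$
By Eq. (4), the mean calcium at time 0 is
$$U(p)=\sum_{j=f,s}M_j\frac p{p+a_j},$$
where the coefficients $M_j\ge MI_j$ do not depend on $p$.

We construct laws $\mu_\pm$ on $[0,1]$ with the same first $k$ moments, such that
$$\int p\,d\mu_\pm\le a,\qquad \int U\,d\mu_+-\int U\,d\mu_-\ge ce^{-2\kappa}.\tag{10}$$

Define $\rho_j\in(0,1)$ by $a_j=(1-\rho_j)^2/(4\rho_j)$, and put $\rho=\rho_s$. Then $\rho=e^{-2\operatorname{arsinh}\sqrt a}\ge e^{-2\sqrt a}$. For $z=e^{i\theta}$ and $p=\sin^2(\theta/2)$, we have
$$|1-\rho_jz|^2=4\rho_j(p+a_j).$$
Let $\nu$ be the image, under $\theta\mapsto p$, of the signed measure
$$\operatorname{Re}G(e^{i\theta})\frac{d\theta}{2\pi},\qquad G(z)=\frac{(1-\rho)^3z^{k+1}}{(1-\rho z)^4}.$$

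The Fourier modes of $G$ start at $k+1$, so $\nu$ annihilates $1,p,\dots,p^k$. On the unit circle, $|1-\rho z|^2\ge\max\{(1-\rho)^2,4\rho p\}$, and the mean of $|1-\rho z|^{-2}$ is $1/(1-\rho^2)$. It follows that $\int d|\nu|\le1$ and $\int p\,d|\nu|\le a$.

The Poisson integral formula gives
$$\int\frac{a_j}{p+a_j}\,d\nu=\frac{1-\rho_j}{1+\rho_j}\,G(\rho_j)>0 .$$
For $j=s$, this equals $\rho^{k+1}/(1+\rho)^5$. Therefore
$$-\int U\,d\nu\ge MI_s\rho^{k+1}/32\ge ce^{-2\kappa}.$$

The positive and negative parts of $\nu$ have equal mass. Let $\mu_+$ be the negative part and $\mu_-$ the positive part, each completed to a probability law by the same atom at 0. This proves Eq. (10).

#### 4.5.3 Test blocks and their statistics

Let $S=\delta\lceil C_1\kappa/\delta\rceil$, $R=2\tau\kappa+C_2$ and $B=C_3(\kappa+\ell)$. The large constants $C_1,C_2,C_3$ are chosen in this order. Given signs $\xi,\zeta$, a *test block* of length $B$ contains:

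1. a spike at 0;
2. a *window*, in which the slots $\delta,2\delta,\dots,S-\delta$ are filled independently with a common probability $p$ drawn from $\mu_\xi$;
3. a *separator* of $\ell$ spikes at $S,S+\delta,\dots,S+(\ell-1)\delta$;
4. the probe $t_*+y$ if $\zeta=+$, where $t_*=S+(\ell-1)\delta+R$.

We require $R\ge\max y+\delta_0$ and $B\ge t_*+R$. By Eq. (10), the expected number of spikes is at most $\ell+3+Sa/\delta\le C(\kappa+\ell)$.

The sign $\xi$ is fair. In a test block of *type* $+$ we set $\zeta=\xi$, and in one of *type* $-$ we set $\zeta=-\xi$. The block train $X_\pm$ uses a test block of type $\pm$ with a fixed probability $\beta$. Its other blocks, specified in Section 4.5.5, have a law common to both trains and also begin with a spike.

*Correlations.* Any $j\le k$ given window slots are all filled with probability $\int p^jd\mu_\xi$, which does not depend on $\xi$. Since $\zeta$ is fair in both types, the correlations agree up to order $k$.

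*Intervals.* For a bounded function $\psi$ of $\ell$ intervals, let $F$ be the sum of $\psi$ over the runs of $\ell$ consecutive ISIs starting in block 0. Then $\mathbb E^0\psi$ is $\mathbb EF$ divided by the mean number of spikes per block, and $F$ depends only on blocks $0,\dots,\ell$.

Change the types of the test blocks among these one at a time, conditioning on the other blocks. A run that starts before the separator of the changed block ends no later than the last separator spike. Every other run misses the window. Thus $F$ is a function of the window plus a function of $\zeta$. Each has the same law in both types, so $\mathbb EF$ is unchanged.

The $\ell$-interval laws therefore agree. By Eq. (6), so do the mean calcium levels.

#### 4.5.4 Difference between the weights

Consider the integral of $\Omega(Ca)$ over $n$ consecutive blocks, starting from rest. Condition on all the blocks except one test block, and measure time from its start.

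Put $V=Ca(S)\in[0,M]$, and let $\mathbb E_\pm$ denote expectation given $\xi=\pm$. Couple the window with the infinite lattice input of Section 4.5.2, shifted by $S$. The two values of $g(A)$ are at most $e^{-t/\tau_s}$ before the first filled window slot, and agree afterwards.

Hence $|\mathbb E[V\mid p]-U(p)|\le Ce^{-cS}$, uniformly in the earlier blocks. For large $C_1$, Eq. (10) gives
$$\mathbb E_+V-\mathbb E_-V\ge ce^{-2\kappa}.\tag{11}$$
By linearity of the calcium equation,
$$Ca(t_*)=x_0+\lambda V,\qquad\lambda=e^{-((\ell-1)\delta+R)/\tau},$$
where $x_0$ is deterministic and $0\le x_0\le Me^{-R/\tau}+h(R)$.

The integral before $t_*$ does not depend on $\zeta$. Let $\Psi(x)$ be the integral after $t_*$ with the probe, minus that without it, when $Ca(t_*)=x$. Changing the type from $-$ to $+$ changes the expected total integral by
$$\tfrac12\big(\mathbb E_+-\mathbb E_-\big)\Psi(x_0+\lambda V).\tag{12}$$

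Let $Ca^\pm(t)$ be the calcium levels at time $t_*+t$ with and without the probe. Integrating up to the end of the last block, we have
$$\Psi'(x)=\int e^{-t/\tau}\big[\Omega'(Ca^+(t))-\Omega'(Ca^-(t))\big]dt,\qquad|\Psi''|\le\tau\max|\Omega''| .$$
For $x=x_0$ and $t\le R$,
$$|Ca^+(t)-h_y(t)|\le x_0,\qquad 0\le Ca^-(t)\le x_0+Mg(R).$$
Times $t>R$ contribute at most $2L\tau e^{-R/\tau}$ to $\Psi'$. Thus $\Psi'(x_0)\to J$ as $R\to\infty$, uniformly in all other data. For large $C_2$, we have $|\Psi'(x_0)-J|\le|J|/2$.

Taylor's theorem and Eq. (11) now show that the change (12), multiplied by the sign of $J$, is at least $c\lambda e^{-2\kappa}-C\lambda^2$. Since $\lambda\le e^{-C_2/\tau}e^{-2\kappa}$, a further increase of $C_2$ makes the second term at most half the first.

Change the test blocks one at a time, divide by $nB$, and let $n\to\infty$. By Eq. (5), the initial state does not affect the limit. We obtain
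$$|W(X_+)-W(X_-)|\ge\frac{c\beta\lambda e^{-2\kappa}}B\ge\frac{c\beta}{C_3}\,\frac{e^{-\ell\delta/\tau-5\kappa}}{\ell},\tag{13}$$
where we used $\kappa+\ell\le2\ell e^\kappa$.

#### 4.5.5 Adjustment of the rate and the mean weight

We have $f\delta_0<1$. Otherwise, both $Z_\pm$ would be the $\delta_0$-periodic train and would have equal weights.

The remaining blocks are of two kinds. A *dense* block has $\lfloor B/\delta_0\rfloor$ spikes at $0,\delta_0,2\delta_0,\dots$. A *filler* block has a spike at 0, together with the spikes in $[\delta_0,B-\delta_0]$ of a sample of $Z_+$ or $Z_-$. These are chosen with probabilities $\alpha$ and $1-\alpha$. All concatenations have refractory period $\delta$.

For large $C_3$, the mean rates of the three kinds of block satisfy
$$f_{\rm test}\le f/2,\qquad f_{\rm fill}=f+O(1/B),\qquad f_{\rm dense}=1/\delta_0+O(1/B).$$
None of them depends on $\alpha$. Use dense blocks with probability
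$$\beta'=\frac{\beta(f_{\rm fill}-f_{\rm test})+f-f_{\rm fill}}{f_{\rm dense}-f_{\rm fill}},$$
and filler blocks with probability $1-\beta-\beta'$. If $B\ge C/\beta$, then $0\le\beta'\le C\beta$. Both trains now have rate exactly $f$.

Equation (5) gives
$$W(X_\pm)=\alpha W(Z_+)+(1-\alpha)W(Z_-)+O(\beta+1/B).$$
Fix $\beta$ small and then $C_3$ large. The midpoint of the two weights is then below $w$ at $\alpha=0$ and above $w$ at $\alpha=1$.

The midpoint is continuous in $\alpha$. Indeed, the trains for $\alpha$ and $\alpha'$ can be coupled so that each block differs with probability at most $|\alpha-\alpha'|$, and Eq. (5) applies. Some $\alpha$ therefore makes the midpoint equal to $w$.

Equation (13) holds for this $\alpha$, and $\kappa\le1+Ck\sqrt{\delta/\tau_s}$. Exchanging the names of $X_\pm$ if $J<0$ proves Eq. (3). ∎
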